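\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{\bf Hardness of Conditional Waiting Time Analysis\\ in Heavily Loaded Tandem Polling Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable line of polling stations with two product types, Poisson arrivals, exponential service times, exhaustive service and no switchover times. We ask whether the mean waiting time of an arriving customer can be computed efficiently from the state it sees, when rates and queue lengths are written in binary. With three stations, we prove that this mean is NP-hard to approximate, even within a factor exponential in the input size. When the number of stations is part of the input, approximation is PSPACE-complete. The latter holds even if service rates do not depend on the product type, in which case the unconditional mean has a one-line formula. The hard instances have exponentially long queues and loads exponentially close to one. For a fixed number of stations, we give an algorithm that takes polynomial time when all numerical parameters are polynomially bounded.
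\end{abstract}

\section{Introduction}

A machine that is shared by several products often works on one product until its queue is empty, and only then turns to the next. A production line of such machines is a tandem network of polling queues. When an order is released to the line, the current queue lengths are known, and a delivery date should be quoted with this information in hand. The relevant quantity is the mean waiting time conditioned on the state seen on arrival.

Suman and Krishnamurthy \cite{SK} estimate this quantity for two products and two stations by listing the sequences of events that the customer can encounter. They find that it can be far from the steady-state mean. For more than two stations they regard exact analysis as computationally prohibitive, and suggest treating the stations in pairs or concentrating on a bottleneck. This leaves a basic question. Does the difficulty come from their method, or is there no efficient way to turn the state of the line into a reliable estimate?

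We show that the difficulty lies in the problem, and that it is already present at three stations. Our approach is to follow the \emph{lots}, the groups of customers served in one visit. A station with a large backlog merges a whole number of the lots it receives into each lot it sends. In doing so it divides its backlog by the lot size and rounds. By choosing the backlogs, we make these roundings carry out a prescribed computation, whose answer decides whether the arriving customer waits for a short or a very long time.

We obtain three theorems, for inputs written in binary. First, with three stations, the conditional mean is NP-hard to approximate within an exponential factor. Second, for lines of arbitrary length, approximation is PSPACE-hard, even when service rates do not depend on the type and all stations after the first are identical. Third, the conditional mean can always be approximated in polynomial space, so the second theorem is sharp. For a fixed number of stations it can also be approximated in pseudo-polynomial time. The hardness statements are worst-case results, and their instances have exponentially long queues and loads exponentially close to one. We do not settle the case of two stations.

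Section \ref{S:lit} reviews earlier work. Section \ref{S:model} gives the model and the theorems, and Section \ref{S:prelim} collects preliminary results. Section \ref{S:main} builds the hard networks and determines their waiting times. Section \ref{S:num} gives a numerical illustration, Section \ref{S:ext} treats extensions, and Section \ref{S:conc} concludes.

\section{Literature Review}\label{S:lit}

The work closest to this paper falls under three headings.

\medskip
\textbf{Single Stations}: An exhaustive polling station has a branching structure (Resing \cite{Resing}), and its mean waiting times solve a system of linear equations (Winands et al.\ \cite{Winands}). Hirayama et al.\ \cite{Hirayama} compute mean waiting times at such a station conditioned on the state at an arrival epoch.

\medskip
\textbf{Stations in Tandem}: Reiman and Wein \cite{RW} conjecture a heavy-traffic time scale decomposition for two-type exhaustive lines. They use it to approximate the sojourn time of a customer who finds a given state. The deterministic cyclic picture of a heavily loaded line, on which our constructions rest, goes back to their paper and, for one station, to Coffman et al.\ \cite{CPR}. Jennings \cite{Jennings} proves heavy-traffic limits for the workloads of two stations. Suman and Krishnamurthy give numerical approximations for two stations, both for conditional waiting times \cite{SK} and for steady-state measures with setups \cite{SK2}.

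\medskip
\textbf{Computational Complexity}: Intractability is known for the optimal control of queueing networks \cite{PT}, for deciding stability under priority rules \cite{GK}, for loss networks \cite{LMK}, and for worst-case delays in feedforward networks \cite{BJT}. Closest in spirit is the theorem of Eisenbrand and Rothvo{\ss} \cite{ER} that response times of periodic tasks with binary parameters are NP-hard to compute. In these results the number of queues, routes or tasks grows with the input.

We use the NP-completeness of quadratic congruences \cite{MA} and the PSPACE-completeness of quantified Boolean formulas \cite{SM}, the latter in its known subset-sum form (see \cite{FJ}). The idea that successive remainders can encode a computation appears in Karloff and Ruzzo \cite{KR}. The recursion in our three-station network is of the kind that arises in the Josephus problem \cite{OW}.

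\medskip
To our knowledge, no complexity lower bound was known for conditional waiting times in tandem polling queues. Our first one concerns a fixed network of six queues, with no feedback and no decisions to make.

\section{Model Description and Approach}\label{S:model}

\subsection{Model Description}

There are stations $j=1,\dots,n$ and types $i=1,2$. Type $i$ customers arrive in a Poisson stream of rate $\lambda_i$ and visit the stations in order. Their service times at station $j$ are exponential with rate $\mu_{ij}$. All these variables are independent, and buffers are infinite. Each server works on one type, in order of arrival, until that queue is empty. We call this period a \emph{visit}. Switching takes no time, and a server idles only when its station is empty. We consider only stable networks, in which
\[
\rho_j=\lambda_1/\mu_{1j}+\lambda_2/\mu_{2j}<1\qquad\text{for all }j .
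\]

Let $L_{ij}(t)$ be the number of type $i$ customers at station $j$, and put $L_j=L_{1j}+L_{2j}$. A tagged type 1 customer arrives at time $0$. It sees the server positions and the queue lengths $L^a$, whose total is $|L^a|$. Any state in which each busy server is at a nonempty queue can occur, since the stations can be filled from last to first. As in \cite{SK}, the waiting time $W^a$ is the time until the tagged customer leaves the network. Expectations are conditional on the state seen.

An \emph{instance} $I$ lists the rates as fractions and the state as integers, in binary. Its length is $|I|$. In the \emph{gap problem} we are also given a rational $T>0$ and an integer $\Gamma\ge2$, and must distinguish
\[
\E[W^a]\le T\qquad\text{from}\qquad \E[W^a]\ge\Gamma T .
\]

\subsection{Main Results and Approach}

\begin{theorem}\label{T:three}
With binary input, the gap problem for three stations is NP-hard for every $\Gamma\ge2$. Moreover, there is a constant $c_1>0$ such that approximating $\E[W^a]$ within a factor $2^{c_1|I|}$ is NP-hard for three stations.
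\end{theorem}

\begin{theorem}\label{T:many}
With binary input and $n$ part of the input, the gap problem is PSPACE-hard for every $\Gamma\ge2$. This holds for networks with $\mu_{11}=\mu_{21}=1$ in which all other service rates have one common value. For some constant $c_2>0$, approximation within a factor $2^{|I|^{c_2}}$ is PSPACE-hard for these networks.
\end{theorem}

Let $B\ge2$ be the least integer that bounds all the numbers $\lambda_i$, $\mu_{ij}$, $1/\mu_{ij}$ and $1/(1-\rho_j)$.

\begin{theorem}\label{T:upper}
For $0<\zeta<1$, the mean $\E[W^a]$ can be computed with error at most $\zeta$ in space polynomial in $|I|$ and $\log(1/\zeta)$. Hence the gap problem of Theorem \ref{T:many} is PSPACE-complete. For fixed $n$, the same error can be achieved in time polynomial in $|I|$, $B$, $|L^a|$ and $1/\zeta$.
\end{theorem}

Both the conditioning and the polling rule are needed in Theorem \ref{T:many}. When the rates $\mu_j$ do not depend on the type, the totals $L_j$ form a Jackson network. The steady-state mean waiting time of an arbitrary customer is then $\sum_j1/(\mu_j-\lambda_1-\lambda_2)$. If the same line were run first-come first-served, the conditional mean would lie between the maximum and the sum of the $n$ numbers $(1+L^a_1+\dots+L^a_j)/\mu_j$. It would therefore be known within a factor $n$.

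To prove hardness we design a deterministic flow of lots, and then scale it until random fluctuations are too small to alter it. Table \ref{Tab:roles} lists the roles of the stations.

\begin{table}[h]
\centering
\caption{Roles of the stations in the two constructions.}\label{Tab:roles}
\begin{tabular}{|l|l|l|}
\hline
Station & Theorem \ref{T:three} & Theorem \ref{T:many}\\
\hline
First & produces lots of unit size & produces lots of unit size\\
Second & lists squares modulo an integer & acts as a slow counter\\
Intermediate & none & evaluate a formula and its quantifiers\\
Last & releases the customer at a solution & turns the answer into a delay\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{S:prelim}

We need seven results. Results \ref{R:moment} and \ref{R:scale} remove the randomness. Results \ref{R:unit}--\ref{R:const} describe how lots are formed and merged. Results \ref{R:rem} and \ref{R:thr} turn merging into arithmetic. All proofs are in Appendix \ref{A:prelim}.

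We construct the network from $2n+2$ independent Poisson processes, called the \emph{primitives}. Two of them count arrivals. Each of the others counts the service completions of one type at one station, as a function of the time devoted to that type.

\begin{result}\label{R:moment}
There is an absolute constant $c_0$ such that $\E[(W^a)^2]^{1/2}\le B^{c_0n}(1+|L^a|)$.
\end{result}

A \emph{design} consists of nominal arrival rates $\bar\lambda_i$ with sum $1$, service rates that make every nominal load at most $1$, initial contents and server positions, a horizon $H\ge1$, and a tolerance $0<\eta<1$. All numbers are rational. We turn a design into a stable instance by setting $\lambda_i=(1-\eta/(4H))\bar\lambda_i$ and multiplying the contents by an integer $N$. When discussing a design, we measure both customers and time in units of $N$. This does not change the rates.

\begin{result}\label{R:scale}
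One can compute $N$ in polynomial time so that there is an event $\G$ with the following properties. On $\G$, every primitive stays within $\eta$ of its nominal linear function on $[0,H]$, the tagged customer being counted as an arrival. Furthermore, $\Pb(\G)\ge0.99$ and $\E[W^a;\G^c]\le1$. For fixed $n$, the length of $N$ is linear in the length of the design.
\end{result}

We write $\approx$ for equality on $\G$ up to an absolute constant times $H\eta$. Every comparison that we make will hold for the nominal values with an explicit \emph{slack}. We always choose $\eta$ last, as a sufficiently small constant multiple of the least slack divided by $H$. The comparisons then hold for the actual values on $\G$.

In all our designs, for some $0\le\gamma\le1/10$,
\[
\bar\lambda_1=\frac{1+\gamma}{2},\qquad \bar\lambda_2=\frac{1-\gamma}{2},\qquad \mu_{11}=\mu_{21}=1 .
\]
Station 1 starts with $(1-\gamma^2)/2$ units of type 2 and none of type 1, and is serving type 2.

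\begin{result}\label{R:unit}
Suppose that stations $1,\dots,J$ have type-independent rates $\mu_j$ and initial contents $w_j$. Put $\mu_0=1$ and $w_j(t)=w_j-(\mu_j-\mu_{j-1})t$. Suppose that $w_j(t)\ge1/4$ for $j\le J$ and $t\le H'$, where $H'\le H$. Then the following hold on $\G$ up to time $H'$.
\begin{itemize}
\item[(i)] Station $j\le J$ never idles. At time $t$ it has served $\approx\mu_jt$ units, and $L_j(t)\approx w_j(t)$.
\item[(ii)] For odd $p$, the $p$th lot of station 1 has type 2, has size $\approx1-\gamma$, and ends at time $\approx p-\gamma$. For even $p$, it has type 1, has size $\approx1+\gamma$, and ends at time $\approx p$.
\item[(iii)] The total size of any set of these lots is $\approx$ its nominal value.
\end{itemize}
\end{result}

We call the lots of station 1 \emph{unit lots}. The lots of station $j-1$, numbered in order, are the \emph{input lots} of station $j$. During a visit, the type that is not being served is the \emph{waiting type}. The next result holds on every sample path.

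\begin{result}\label{R:merge}
Suppose that, when a visit of station $j\ge2$ begins, the waiting type has been served exactly through input lot $l$. Let $u_m$ be the total size of input lots $l+2,l+4,\dots,l+2m$, with $u_0=0$. Suppose that for some $m\ge1$:
\begin{itemize}
\item[(a)] the first customer of lot $l+2m$ has not yet arrived, and $L_j(t)>u_{m-1}$ until it does;
\item[(b)] $L_j(t)<u_m$ just after the last customer of that lot arrives.
\end{itemize}
Then the visit ends between these two arrivals, and its own type has then been served exactly through input lot $l+2m-1$.
\end{result}

The conclusion supplies the starting condition for the next visit, including the first half of (a). As long as Result \ref{R:merge} applies, unit lots are never split. Let $b^j_k$ be the index of the last unit lot in the $k$th lot of station $j$, and put $b^j_0=0$ unless stated otherwise. We refer to indices of unit lots as \emph{positions}, and to the intervals $[b^j_k,b^j_{k+1}]$ as the \emph{gaps} of station $j$. Since types alternate, every gap has odd length.

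\begin{result}\label{R:const}
In the setting of Result \ref{R:unit}, let $\gamma H'\le1/4$ and let stations $1,\dots,j$ start with type 2 only. Suppose that Result \ref{R:merge} governs the visits of stations $2,\dots,j-1$, that $\mu_j=\mu_{j-1}$, and that $w_j=V/2$ for an odd integer $V$. Then Result \ref{R:merge} governs station $j$ too, with slack $1/4$. If $b^j_k=b^{j-1}_l$, then
\[
b^j_{k+1}=b^{j-1}_{l+2m-1},\qquad m=\min\{m'\ge1:\ b^{j-1}_{l+2m'}-b^{j-1}_l>V\},
\]
provided that input lot $l+2m$ is complete by time $H'$. In particular:
\begin{itemize}
\item[(i)] each output gap is a union of an odd number of consecutive input gaps;
\item[(ii)] its length differs from $V$ by at most the greatest length of an input gap.
\end{itemize}
\end{result}

We store information in the small deviations of gap lengths from a nominal length $\Lambda$. The last two results use only (i) and (ii). The first choice of $V$ gives a \emph{remainder station} with parameters $(c,h)$.

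\begin{result}\label{R:rem}
Let $C\ge1$ and $\delta>0$ satisfy $\delta C^2\le1/1000$ and $1/\Lambda\le\delta C$. Suppose that every input gap has length $\Lambda(1+\delta\xi)$ with $|\xi|\le2C$. Let $c\in[1,C]$ be an integer and let $|h|\le C$. Take $M$ to be an odd integer nearest to $2/(\delta c)$, put $\Lambda'=M\Lambda$, and take $V$ to be an odd integer nearest to $\Lambda'(1+\delta h)$. Write the length of an output gap as $\Lambda'(1+\delta\xi')$.
\begin{itemize}
\item[(i)] We always have $|\xi'-h|\le c/2+1/10$, and hence $|\xi'|\le2C$.
\item[(ii)] Suppose that the mean of $\xi$ over the constituent input gaps is within $\omega\le1/10$ of an integer $z$. If $z'\equiv z\pmod c$ and $|z'-h|\le(c-1)/2$, then $|\xi'-z'|\le\omega+20\delta C^2$.
\end{itemize}
\end{result}

The second choice gives a \emph{threshold station} with parameters $(M,\theta)$.

\begin{result}\label{R:thr}
Let $M\ge1000$ be odd and put $a=2/M$. Suppose that every input gap has length $\Lambda(1+\psi)$ with $|\psi|\le r$, where $1/\Lambda\le r\le a/50$. Let $|\theta|\le r$, put $\Lambda'=M\Lambda$, and take $V$ to be an odd integer nearest to $\Lambda'(1+\theta)+\Lambda$.
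\begin{itemize}
\item[(i)] Every output gap consists of $M+2s$ input gaps, where $s\in\{0,1\}$ is called its \emph{bit}. Its length is $\Lambda'(1+\psi')$ with $|\psi'-sa|\le a/20$.
\item[(ii)] Let $\bar\psi$ be the mean of $\psi$ over the constituent input gaps. The bit is $1$ if $\bar\psi<\theta-2ra$, and it is $0$ if $\bar\psi>\theta+2ra$.
\end{itemize}
\end{result}

\section{Determination of Waiting Times}\label{S:main}

We prove Theorems \ref{T:three} and \ref{T:many} here, and Theorem \ref{T:upper} in Appendix \ref{A:upper}.

\subsection{Waiting Time Analysis for Three Stations}\label{S:three}

Manders and Adleman \cite{MA} proved that the following problem is NP-complete: given positive integers $\alpha,\beta,\kappa$ in binary, decide whether
\begin{equation}\label{E:cong}
x^2\equiv\alpha\pmod\beta\qquad\text{for some integer }0<x<\kappa .
\end{equation}
We may reduce $\alpha$ so that $0\le\alpha<\beta$.

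\medskip
\textbf{The design}: Put
\[
X=2\Gamma\kappa,\quad \sigma=\frac1{16\beta X},\quad \theta=(2\kappa-1)\sigma,\quad Q=\frac{64X^3}{\sigma},\quad \varepsilon=\frac1{2Q-2},
\]
and let $\mu=1+\varepsilon$ and $\nu=(1+2\varepsilon)/2$. Consider the polynomial
\[
f(k)=\frac{(k+1)^2-4\alpha}{4\beta}+\sigma(k+1)=e_0-e_1k+e_2\binom k2 ,
\]
whose coefficients are
\[
e_0=\frac{1-4\alpha}{4\beta}+\sigma,\qquad e_1=-\frac3{4\beta}-\sigma,\qquad e_2=\frac1{2\beta}.
\]
They lie in $[-1,1]$, and $Q$, $e_1Q$ and $e_2Q$ are integers. Set
\[
y_0=e_2Q^2+e_1Q+e_0,\qquad w=(1+2\varepsilon)y_0-2\varepsilon,\qquad \ell=\frac12+\frac\nu\mu(1-\theta),
\]
and note that $y_0>Q$.

We take $\gamma=0$ and $H=5Xy_0$. Station 2 serves both types at rate $\mu$, and starts with $w-1$ units of type 2 and one unit of type 1. Station 3 has $\mu_{23}=\nu$ and $\mu_{13}=Q$, and starts with $\ell$ units of type 2 only. All servers start on type 2. Since $1/(1+2\varepsilon)=1-1/Q$, the nominal loads are $1$, $1/\mu$ and $1-1/(2Q)$. Result \ref{R:unit} applies to the first two stations on $[0,H]$, and gives $L_2(t)\approx w-\varepsilon t$.

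\medskip
\textbf{A recursion that evaluates $f$}: Define $b_0=-2$ and
\[
y_k=\frac{w-\varepsilon b_k}{1+2\varepsilon},\qquad m_k=\lfloor y_k\rfloor+1,\qquad b_{k+1}=b_k+2m_k-1 .
\]
This agrees with the value of $y_0$ above. Write $\varphi_k$ for the fractional part $\{y_k\}$. Then
\begin{equation}\label{E:rec}
y_{k+1}=y_k-\frac{\lfloor y_k\rfloor+1/2}{Q}=\Big(1-\frac1Q\Big)y_k+\frac{\varphi_k-1/2}{Q}.
\end{equation}
Hence $|y_k-(1-1/Q)^ky_0|\le k/(2Q)$.

For $d=0,1,2$, expand the factor $(1-1/Q)^k$ in $e_dQ^d(1-1/Q)^k$ up to order $d$. By Taylor's theorem the error is at most $\binom k{d+1}/Q$. The three errors sum to at most $k^3/Q$, and the retained terms sum to
\[
\big[e_2Q^2-ke_2Q+e_1Q\big]+f(k).
\]
The bracket is an integer. So for $0\le k<2X$, the number $y_k-f(k)$ is within $2k^3/Q\le\sigma/4$ of an integer.

For these $k$, the number $f(k)$ is a multiple of $1/(4\beta)$ plus a term in $[\sigma,1/(8\beta)]$. Its fractional part therefore lies in $[\sigma,1-\sigma]$, and we conclude that
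\begin{equation}\label{E:frac}
|\varphi_k-\{f(k)\}|\le\frac\sigma4,\qquad \frac{3\sigma}4\le\varphi_k\le1-\frac{3\sigma}4\qquad(0\le k<2X).
\end{equation}
For $1\le x\le X$ we have
\[
\{f(2x-1)\}=\frac{(x^2-\alpha)\bmod\beta}{\beta}+2x\sigma .
\]
This is at most $\theta-\sigma$ if $x$ solves \eqref{E:cong}, and at least $\theta+\sigma$ otherwise. Thus
\begin{equation}\label{E:test}
\varphi_{2x-1}-\theta\le-\frac{3\sigma}4\ \text{ if $x$ solves \eqref{E:cong}},\qquad
\varphi_{2x-1}-\theta\ge\frac{3\sigma}4\ \text{ otherwise}.
\end{equation}

\medskip
\textbf{Station 2 follows the recursion}: Regard its initial unit of type 1 as unit lot $0$, so that its first visit starts from position $b_0=-2$. We apply Result \ref{R:merge} with $l=b_k$ and $m=m_k$, for $k=0,\dots,2X-1$ in turn. Unit lot $b_k+2m_k$ arrives between the nominal times $b_k+2m_k-1$ and $b_k+2m_k$. By \eqref{E:frac},
\begin{align*}
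\big[w-\varepsilon(b_k+2m_k-1)\big]-(m_k-1)&=(1+2\varepsilon)\varphi_k-\varepsilon\ \ge\ \sigma/2,\\
m_k-\big[w-\varepsilon(b_k+2m_k)\big]&=(1+2\varepsilon)(1-\varphi_k)\ \ge\ \sigma/2 .
\end{align*}
These are conditions (a) and (b), with slack $\sigma/2$. Hence $b^2_k=b_k$ on $\G$ for $k\le2X$.

By the end of visit $k$, station 2 has served $\approx w+(b_k+b_{k-1}+1)/2$ units. That visit therefore ends at time $\approx t_k$, where
\begin{equation}\label{E:tk}
t_k=\frac{w+b_{k-1}+m_{k-1}}{\mu}=\frac{2w+b_{k-1}}{2\nu}+\frac{1-\varphi_{k-1}}{\mu}.
\end{equation}
The second form follows from $m_{k-1}=y_{k-1}+1-\varphi_{k-1}$. Since $0.99y_0\le y_k\le y_0$ in this range, we have $1.9ky_0\le t_k\le2.1ky_0<H$.

\medskip
\textbf{Station 3 detects a solution}: Let $z(t)$ be $\ell-\nu t$ plus the nominal type 2 output of station 2 up to time $t$. As long as station 3 is on its first visit, $L_{23}(t)\approx z(t)$. The function $z$ starts at $\ell>1/2$. It has slope $\mu-\nu=1/2$ during the odd visits of station 2, and slope $-\nu$ during the even ones. Its local minima are at the times $t_{2x}$, where \eqref{E:tk} gives
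\begin{equation}\label{E:dip}
z(t_{2x})=\ell+(w-1)+\frac{b_{2x-1}+1}{2}-\nu t_{2x}=\frac\nu\mu\,(\varphi_{2x-1}-\theta).
\end{equation}
The choice of $\nu$ has cancelled everything except the rounding error of station 2. By \eqref{E:test}, the sign in \eqref{E:dip} tells whether $x$ solves \eqref{E:cong}, with slack $3\sigma/8$.

The tagged customer has one unit of type 1 ahead of it, so it reaches station 3 at time $\approx t_1+1/\mu$. Up to then $z\ge\ell$, so it finds the first visit still in progress. It leaves $\approx1/Q$ after that visit ends. Put $T=5\kappa y_0$.

If $x$ solves \eqref{E:cong}, then on $\G$ the visit is over by time $t_{2x}$, and $W^a\le4.2\kappa y_0$. Result \ref{R:scale} gives $\E[W^a]\le4.2\kappa y_0+1\le T$.

If there is no solution, then on $\G$ the visit lasts beyond $t_{2X}\ge7.6\,\Gamma\kappa y_0$. Hence $\E[W^a]\ge\Gamma T$.

Let $s_0$ be the length of $(\alpha,\beta,\kappa)$. The instance is computed in polynomial time and has length $O(s_0+\log\Gamma)$. With $\Gamma=2^{s_0}$, we have $2^{c_1|I|}<\sqrt\Gamma$ for a small absolute constant $c_1$. An approximation within this factor then separates the two cases. This proves Theorem \ref{T:three}. \qed

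\subsection{Waiting Time Analysis for $n$ Stations}\label{S:many}

Given integers $\alpha_0,\dots,\alpha_q$, define Boolean functions of $x_1,\dots,x_q\in\{0,1\}$ by
\[
F_0=\mathbf 1\{\alpha_1x_1+\dots+\alpha_qx_q=\alpha_0\},\qquad
F_i=1-F_{i-1}\big|_{x_i=0}\cdot F_{i-1}\big|_{x_i=1}.
\]
Thus $F_i$ depends on $x_{i+1},\dots,x_q$, and $F_q$ is a constant.

Computing $F_q$ is PSPACE-hard. To see this, start from the PSPACE-complete problem of evaluating a quantified 3-CNF formula \cite{SM}. A clause holds exactly when its number of true literals, plus two new bits, can be made equal to $3$. Quantify the new bits existentially and innermost. The left sides of these equations lie between $0$ and $5$, so they can be combined into one equation using powers of $6$ as weights. Finally, add variables with coefficient $0$ until the prefix is $\exists x_q\forall x_{q-1}\cdots\exists x_2\forall x_1$. The truth value is then $F_q$.

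\medskip
\textbf{The design}: Put $A=1+\sum_{i=0}^q|\alpha_i|$ and $K=100A+1$. Define
\[
M_i=K^{q+3-i},\quad a_i=\frac2{M_i}\quad(0\le i\le q),\qquad D_1=1,\quad D_{i+1}=M_iD_i\quad(1\le i\le q),
\]
\[
D=D_{q+1},\qquad C=2KD,\qquad \Lambda_2=2000qC^2+1,\qquad \delta=\frac2{K\Lambda_2}.
\]
The gaps of station 2 will have nominal length $\Lambda_2$. The following stations come after it.
\begin{enumerate}
\item For $i=q,q-1,\dots,1$, two remainder stations, with parameters
\[
\big(2KD_i,\ K(2D_i-1)/2\big)\quad\text{and then}\quad\big(KD_i-\alpha_i,\ K(D_i-1)/2\big).
\]
\item One remainder station with parameters $\big(K,\ \alpha_0+(K-1)/2\big)$.
\item Threshold stations numbered $0,\dots,q$. Number $0$ has parameters $\big(M_0,\ \delta(\alpha_0+1/2)\big)$, and number $i\ge1$ has parameters $(M_i,\ 3a_{i-1}/4)$.
\item One last station, described below.
\end{enumerate}
There are $n=3q+5$ stations in all. Results \ref{R:rem} and \ref{R:thr} determine the contents $w_j=V/2$ of stations $3,\dots,n-1$ and their nominal gap lengths. Let $\Lambda^{(i)}$ be the nominal length after threshold station $i$, and let $\Lambda_*=\Lambda^{(q)}$. Then $\Lambda^{(i-1)}=D_i\Lambda^{(0)}$. Put
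\[
R=2K\Lambda^{(0)},\qquad \mu=1+\frac1R,\qquad w=\frac{\Lambda_2+1}2+D-1,\qquad \gamma=\frac1{2Rw}.
\]
All stations after the first serve both types at rate $\mu$. Station 2 has content $w_2=w$. Stations $1,\dots,n-1$ start with type 2 only.

We take $H=4\Gamma\Lambda_*$ and $H'=4\Lambda_*$. Since $H'<DR=2K\Lambda_*$ and $w\ge5D$, Result \ref{R:unit} applies with $J=n-1$, and $\gamma H'\le1/4$.

We shall only need the first gap of station $n-1$. The estimates below keep all gap lengths within one percent of their nominal values. From station 2 on, these values grow by a factor of at least $1000$ per station, and each station looks just one input gap beyond its output. Hence only positions below $2\Lambda_*$ are involved, and by Result \ref{R:merge} all the visits involved end before $H'$. We consider only these visits.

\medskip
\textbf{Station 2 is a counter}: For a position $p$, define
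\[
d(p)=\Big\lfloor\frac{p+1}R\Big\rfloor,\qquad v(p)=D-1-d(p).
\]
We claim that each gap $[b,b']$ of station 2 has length
\begin{equation}\label{E:counter}
\Lambda_2+2v=\Lambda_2(1+\delta Kv)\qquad\text{for an integer $v$ with }v(b')\le v\le v(b).
\end{equation}
Given $b$, let $m$ be the least integer with $b+2m\ge R(w-m)$, and put $b'=b+2m-1$. Then $2\le m\le w$. The defining inequality and the minimality of $m$ give
\[
d(b)\le w-m\le d(b')\le D-1 .
\]
Since $2m-1=\Lambda_2+2(D-1-(w-m))$, it remains to verify (a) and (b) of Result \ref{R:merge} for this $m$.

Let $m'\in\{m-1,m\}$. The nominal content $w-t/R$ equals the nominal size of $m'$ unit lots of the waiting type at the time
\[
\tau(m')=R(w-m')\mp\frac{m'}{2w},\qquad 0.4\le\frac{m'}{2w}\le0.5 .
\]
The minus sign applies when $b$ is even, so that type 1 is waiting. Recall that $R$ is even.
\begin{itemize}
\item If $b$ is even, unit lot $b+2m$ nominally starts no later than $R(w-m+1)-1$, and ends no earlier than $R(w-m)$.
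\item If $b$ is odd, it starts no later than $R(w-m+1)$, and ends no earlier than $R(w-m)+1-\gamma$.
\end{itemize}
In both cases it starts at least $0.4$ before $\tau(m-1)$ and ends at least $0.4$ after $\tau(m)$. So (a) and (b) hold with slack $0.4/R$, which proves \eqref{E:counter}. Result \ref{R:const} now applies to stations $3,\dots,n-1$ in turn.

\medskip
\textbf{Blocks}: For a counter value $v$, put
\[
v_i=v\bmod D_i,\qquad x_i=\lfloor v_{i+1}/D_i\rfloor\bmod2 .
\]
An \emph{$i$-block} is a maximal interval of positions on which $\lfloor v(p)/D_i\rfloor$ is constant. It has $RD_i=2K\Lambda^{(i-1)}$ positions, except that the first has one fewer. On an $i$-block, $x_i,\dots,x_q$ are constant. Within an $(i+1)$-block, $x_i$ alternates from one $i$-block to the next. A gap \emph{lies in} a block if both its endpoints do. In that case, so do all the upstream gaps of which it is made.

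\medskip
\textbf{The remainder stations evaluate the equation}: We have $\delta C^2\le1/(1000q)$ and $1/\Lambda_2\le\delta C$. By \eqref{E:counter} and Result \ref{R:rem}(i), every gap entering a remainder station has $|\xi|\le2C$. So Result \ref{R:rem} applies at each of these stations.

Consider the gaps that lie in one $1$-block, with counter value $v$. They leave station 2 with $\xi=Kv$. Put $\Sigma_i=\sum_{l\ge i}\alpha_lx_l$, so that $|\Sigma_i|\le A$ and $Kv=Kv_{q+1}+\Sigma_{q+1}$. By Result \ref{R:rem}(ii), the two stations with index $i$ transform the integer nearest to $\xi$ as follows:
\[
Kv_{i+1}+\Sigma_{i+1}\ \longmapsto\ K(x_iD_i+v_i)+\Sigma_{i+1}\ \longmapsto\ Kv_i+\Sigma_i .
\]
Indeed, the first step subtracts a multiple of $2KD_i$, and the second subtracts $x_i(KD_i-\alpha_i)$. Each image lies within $h+A$ of the corresponding centre $h$, and $h+A\le(c-1)/2$ because $K\ge3A+1$.

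As $v_1=0$, we arrive at $\Sigma_1$. The last remainder station replaces it by its representative modulo $K$ in $[\alpha_0,\alpha_0+K-1]$. Since $|\Sigma_1-\alpha_0|<K$, this is $\alpha_0$ if $F_0=1$, and at least $\alpha_0+1$ otherwise. The accumulated error is at most $20(2q+1)\delta C^2<1/10$.

\medskip
\textbf{The threshold stations evaluate the quantifiers}: We prove the following statement by induction on $i$.
\begin{quote}
Result \ref{R:thr} applies at threshold station $i$, and every gap of that station that lies in an $(i+1)$-block has bit $F_i(x_{i+1},\dots,x_q)$.
\end{quote}
For $i=0$, Result \ref{R:rem}(i) shows that all input gaps have $|\xi|\le2K$, whether or not they lie in a block. We may therefore take $r=2K\delta=4/\Lambda_2\le a_0/50$. Then $2ra_0<\delta/10$. Inside a $1$-block, $\bar\psi$ is at least $0.4\delta$ below the threshold if $F_0=1$, and at least $0.4\delta$ above it otherwise. So the bit is $F_0$.

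For $i\ge1$, Result \ref{R:thr}(i) at the preceding station allows $r=2a_{i-1}=2a_i/K\le a_i/50$. Take an output gap that lies in an $(i+1)$-block. Suppose that it consists of $g\ge K^3$ input gaps and covers $g'$ complete $i$-blocks. Since $r\le4/K^4$, between $2K-3$ and $2K$ input gaps lie in each complete $i$-block, and one more crosses each boundary. Hence $g\le(g'+2)(2K+1)$, which gives $g'\ge1000$. For each value of $x_i$, at least
\[
\frac{g'-1}2\,(2K-3)\ \ge\ 0.45\,g
\]
of the input gaps lie in $i$-blocks with that value. By induction, these gaps carry the corresponding value of $F_{i-1}$.

The ratio $\bar\psi/a_{i-1}$ is within $1/20$ of the fraction of input gaps with bit $1$. If $F_{i-1}=1$ for both values of $x_i$, then $\bar\psi\ge0.85a_{i-1}$. Otherwise $\bar\psi\le0.6a_{i-1}$. The threshold is $0.75a_{i-1}$, and $2ra_i<0.1a_{i-1}$. The output bit is thus $0$ in the first case and $1$ in the second, as required.

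All positions considered belong to a single $(q+1)$-block. The first gap of station $n-1$ therefore satisfies
\begin{equation}\label{E:answer}
\big|b^{n-1}_1-\Lambda_*(1+a_qF_q)\big|\le a_q\Lambda_*/20 .
\end{equation}

\medskip
\textbf{The last station}: The tagged customer is the first type 1 customer at each of the stations $1,\dots,n-1$. It leaves station $n-1$ directly after the first lot, at time $\approx Y/\mu$, where
\[
Y=\sum_{j=2}^{n-1}w_j+(1-\gamma)\,\frac{b^{n-1}_1+1}2 .
\]
Let station $n$ start on type 1, with contents
\[
\ell_1=\sum_{j=2}^{n-1}w_j+\frac{\Lambda_*}2\Big(1+\frac{a_q}2\Big)<1.5\Lambda_*\quad\text{of type 1},\qquad
\ell_2=4\Gamma\Lambda_*\quad\text{of type 2}.
\]
Its initial type 1 customers are finished at time $\approx\ell_1/\mu$. Put $T=3\Lambda_*$, and note that $a_q\Lambda_*=2\Lambda^{(q-1)}>1000$.

If $F_q=0$, then \eqref{E:answer} gives $Y<\ell_1-1$. On $\G$ the tagged customer joins the first visit, so $W^a\le2\Lambda_*$. Hence $\E[W^a]\le T$.

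If $F_q=1$, then $Y>\ell_1+1$. On $\G$ the server switches before the tagged customer arrives, and must serve at least $\ell_2$ units before it returns. Hence $W^a\ge3.9\,\Gamma\Lambda_*$ on $\G$, and $\E[W^a]\ge\Gamma T$.

Every number in the design has $O(q^3\log K+\log\Gamma)$ digits, so the reduction takes polynomial time. Taking $\log_2\Gamma$ equal to three times the length of the source instance gives the factor $2^{|I|^{c_2}}$. This proves Theorem \ref{T:many}. \qed

\section{Numerical Analysis}\label{S:num}

A small example shows the mechanism of Section \ref{S:three}. Take the congruence $x^2\equiv4\pmod5$, with $\sigma=0.01$ and $Q=10^4$. These values are more modest than those used in the proof. Table \ref{Tab:num} gives the exact iterates of \eqref{E:rec}.

\begin{table}[h]
\centering
\caption{The rounding errors of station 2 reproduce the polynomial $f$.}\label{Tab:num}
\begin{tabular}{|c|c|c|c|c|}
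\hline
$k$ & $y_k$ & $\{f(k)\}$ & $x=(k+1)/2$ & $(x^2-4)\bmod5$\\
\hline
0 & 9\,998\,399.26000 & 0.26 & & \\
1 & 9\,997\,399.42005 & 0.42 & 1 & 2\\
2 & 9\,996\,399.68010 & 0.68 & & \\
3 & 9\,995\,400.04015 & 0.04 & 2 & 0\\
4 & 9\,994\,400.50010 & 0.50 & & \\
5 & 9\,993\,401.06005 & 0.06 & 3 & 0\\
\hline
\end{tabular}
\end{table}

For $\kappa=3$ we have $\theta=0.05$. By \eqref{E:dip}, the nominal type 2 queue at station 3 empties during the fourth visit of station 2, which corresponds to the solution $x=2$. For $\kappa=2$ we have $\theta=0.03$, and it does not empty during any of the six visits shown. The two states differ by about $0.01$ units in a network that holds about $10^7$ units.

\section{Extensions to More General Settings}\label{S:ext}

The same constructions give three further conclusions, again for binary input.

\medskip
\textbf{Extension to service levels}: In both reductions, $W^a$ itself is at most $T$ or at least $\Gamma T$ on $\G$, and $\Pb(\G)\ge0.99$. The hardness statements therefore hold for every quantile of level between $0.02$ and $0.98$. In particular, they hold for the shortest lead time that can be promised with $95\%$ reliability.

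\medskip
\textbf{Extension to deterministic times}: The estimates in \cite{SK} are compared with a model that has constant interarrival and service times. In that model each scaled primitive is within $1/N$ of a linear function, so the event $\G$ is certain. Theorems \ref{T:three} and \ref{T:many} thus hold for the deterministic waiting time as well.

\medskip
\textbf{Extension to any fixed $n\ge3$}: Append empty stations $j=4,\dots,n$ with rates $2^{j-3}Q$ to the design of Section \ref{S:three}. Each is at least twice as fast as its predecessor. On $\G$ their busy periods within the horizon last $O(\eta)$, so they delay the tagged customer by a negligible amount. Hence Theorem \ref{T:three} holds for every fixed $n\ge3$, with $c_1$ depending on $n$.

\section{Conclusions}\label{S:conc}

We have shown that, with binary input, conditional waiting times in a two-product exhaustive polling line are NP-hard to approximate with three stations, and that approximation is PSPACE-complete for lines of arbitrary length. Unless P${}={}$NP, every polynomial-time estimate is wrong by an exponential factor on some three-station instances. This includes any polynomial-time form of the pairwise and bottleneck approximations. The cause is the rounding that occurs when a station merges the lots of its predecessor.

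These results leave room for good estimates at moderate loads and queue lengths, and Theorem \ref{T:upper} provides them for short lines. Two questions remain open: the complexity for two stations with binary input, and the complexity for long lines whose loads are bounded away from one.

\appendix
\section{Proofs of the Preliminary Results}\label{A:prelim}

\begin{proof}[Proof of Result \ref{R:moment}]
We use unscaled units. Fix $\tau\ge1$, and let $\Delta$ be the largest deviation of a primitive from its mean on $[0,\tau]$. Put $Z_1=1+|L^a|+\Delta$ and $Z_{j+1}=B^9Z_j$. We show by induction that stations $1,\dots,j-1$ together hold at most $Z_j$ customers during $[0,\tau]$.

Let station $j$ be busy throughout $[t_0,t]\subset[0,\tau]$, where $t_0$ is $0$ or the start of a busy period. At time $t_0$ the first $j$ stations hold at most $2Z_j$ customers. So at most $\lambda_i(t-t_0)+4Z_j$ type $i$ customers are at station $j$ at some time in the interval. The time spent serving them is at most $(\lambda_i(t-t_0)+6Z_j)/\mu_{ij}$. Summing over $i$ gives
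\[
t-t_0\le\rho_j(t-t_0)+12BZ_j,\qquad\text{so}\qquad t-t_0\le12B^2Z_j .
\]
Station $j$ therefore holds at most $(24B^3+8)Z_j$ customers, which completes the induction.

The stay of the tagged customer at each station lies within a busy period. Hence
\[
\min(W^a,\tau)\le\sum_j12B^2Z_j\le B^{9n}(1+|L^a|+\Delta).
\]
By Doob's inequality, $\E[\Delta^6]=O(n(B\tau)^3)$. For $\tau\ge2B^{9n}(1+|L^a|)$ it follows that
\[
\Pb(W^a>\tau)\le\Pb\big(\Delta\ge\tau/(2B^{9n})\big)=O\big(nB^{54n+3}\tau^{-3}\big).
\]
Integrating against $2\tau\,d\tau$ gives the result.
\end{proof}

\begin{proof}[Proof of Result \ref{R:scale}]
We have $1-\rho_j\ge\eta/(4H)$, and $B$ does not depend on $N$. Let $\ell_0$ be the total content of the design. In scaled units, Result \ref{R:moment} bounds $\E[(W^a)^2]^{1/2}$ by $U=B^{c_0n}(1+\ell_0)$.

Let $\G$ be the event that all scaled primitives stay within $\eta/2$ of their means on $[0,H]$. Kolmogorov's inequality gives
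\[
\Pb(\G^c)\le\frac{4(2n+2)BH}{\eta^2N}.
\]
Choose $N\ge4/\eta$ to be a multiple of the denominators of the contents, large enough that this bound is at most $1/(100U^2)$. This can be done within the stated length. The Cauchy--Schwarz inequality gives $\E[W^a;\G^c]\le1$. The change of arrival rates and the tagged customer each add at most $\eta/4$ to the deviations.
\end{proof}

\begin{proof}[Proof of Result \ref{R:unit}]
On $\G$, the external arrivals by time $t$ total $t\pm2\eta$. A station that has been busy throughout $[0,t]$ has served $\mu_jt\pm2\eta$ units. By induction on $j$, we have $L_j(t)=w_j(t)\pm4\eta$ up to the first time station $j$ empties. This is positive, so the station does not empty, and (i) follows.

A visit of station 1 ends exactly when the arrivals of the waiting type during the visit make up the whole content, which is $(1-\gamma^2)/2\pm4\eta$. Dividing by the arrival rate of the waiting type, we find that the visit lasts $1-\gamma+O(\eta)$ if it serves type 2, and $1+\gamma+O(\eta)$ if it serves type 1. The size of the lot differs from this duration by at most $4\eta$. There are $O(H)$ visits, so adding the errors gives (ii) and (iii).
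\end{proof}

\begin{proof}[Proof of Result \ref{R:merge}]
During the visit, the queue of the waiting type consists of the customers of lots $l+2,l+4,\dots$ that have arrived. Before lot $l+2m$ begins, this queue is at most $u_{m-1}$. By (a), the queue in service is then nonempty. If the visit were still in progress when lot $l+2m$ is complete, the waiting queue alone would be $u_m$, contrary to (b). So the visit ends in between. At that moment its own queue is empty, lot $l+2m-1$ has fully arrived, and lot $l+2m+1$ has not begun.
\end{proof}

\begin{proof}[Proof of Result \ref{R:const}]
All initial upstream contents belong to input lot 1. For $l\ge0$, the input lots $l+2,\dots,l+2m$ therefore consist of exactly $(b^{j-1}_{l+2m}-b^{j-1}_l)/2$ unit lots. Their nominal size is within $\gamma H'\le1/4$ of this integer. On the other hand, $L_j(t)\approx V/2$, which is half an odd integer. So the stated $m$ satisfies (a) and (b) of Result \ref{R:merge} with slack $1/4$. Induction on the visits gives the formula and (i). Part (ii) follows from
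\[
b^{j-1}_{l+2m-2}-b^{j-1}_l<V<b^{j-1}_{l+2m}-b^{j-1}_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Result \ref{R:rem}]
Put $\tilde c=2/(\delta M)$, so that $|\tilde c/c-1|\le\delta C$. By Result \ref{R:const}(ii), the output length differs from $\Lambda'(1+\delta h)$ by at most $\Lambda(1+2\delta C)+1\le\Lambda(1+3\delta C)$. Dividing by $\delta\Lambda'$ gives
\[
|\xi'-h|\le\frac{\tilde c}2(1+3\delta C)\le\frac c2+3\delta C^2,
\]
which proves (i).

The output gap consists of $M+2s$ input gaps for some integer $s$. If $\bar\xi$ is their mean value, then $1+\delta\xi'=(1+2s/M)(1+\delta\bar\xi)$. Hence
\[
\xi'-\bar\xi=s\tilde c\,(1+\delta\bar\xi)=sc\,(1+u),\qquad |u|\le4\delta C .
\]
Since $|\xi'-\bar\xi|\le4C$, we get $|sc|\le5C$, and so $|\xi'-(z+sc)|\le\omega+20\delta C^2$. It follows that $|z+sc-h|<(c+1)/2$. The integers $z+sc$ and $z'$ are congruent modulo $c$ and differ by less than $c$, so they are equal.
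\end{proof}

\begin{proof}[Proof of Result \ref{R:thr}]
By Result \ref{R:const}(ii), the output length is within $\Lambda(1+r)+1\le\Lambda(1+2r)$ of $\Lambda'(1+\theta)+\Lambda$. By Result \ref{R:const}(i), the gap consists of $M+2s$ input gaps for some integer $s$. Thus
\[
\theta-ra\le\psi'\le\theta+a+ra,\qquad \psi'=\bar\psi+sa(1+\bar\psi).
\]
Hence $-3r\le sa(1+\bar\psi)\le a+3r$, which forces $s\in\{0,1\}$. Then $|\psi'-sa|\le2r\le a/20$. If $s=0$, the lower bound on $\psi'$ gives $\bar\psi\ge\theta-ra$. If $s=1$, the upper bound gives $\bar\psi\le\theta+2ra$. This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{T:upper}}\label{A:upper}

Add the station of the tagged customer and its place in its queue to the state. Uniformize this Markov chain at the rate $\Theta$ equal to the sum of all arrival and service rates. Let $J$ be the number of steps until the tagged customer leaves. Given $J$, the time $W^a$ is a sum of $J$ independent exponential variables of rate $\Theta$. Thus $\E[W^a]=\E[J]/\Theta$ and $\E[J^2]\le\Theta^2\E[(W^a)^2]$. By Result \ref{R:moment},
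\[
0\le\E[W^a]-\frac1\Theta\sum_{l<k}\Pb(J>l)\le\frac{\E[J^2]}{\Theta k}\le\frac{\Theta B^{2c_0n}(1+|L^a|)^2}{k}.
\]
Choose the least $k$ for which the right side is at most $\zeta/2$. Within $k$ steps the chain can reach at most $S=(|L^a|+k+2)^{O(n)}$ states. Let $P$ be the substochastic transition matrix on those in which the tagged customer is still present. For $l<k$, the probability $\Pb(J>l)$ is a row sum of $P^l$.

For fixed $n$, both $k$ and $S$ are polynomial in $B$, $|L^a|$ and $1/\zeta$. Direct multiplication gives the stated time bound.

For general $n$, the numbers $\log k$ and $\log S$ are polynomial in $|I|$ and $\log(1/\zeta)$. As in Savitch's method \cite{Savitch}, compute an entry of $P^l$ recursively from entries of $P^{\lfloor l/2\rfloor}$ and $P^{\lceil l/2\rceil}$, running through the intermediate states one at a time. The recursion has depth $O(\log k)$, and each level stores a bounded number of states and numbers. Round entries and products down to $d$ binary digits. The matrices stay substochastic, and at each level the error in the row-sum norm at most doubles and then increases by at most $S^22^{-d}$. So a polynomial $d$ makes the final error at most $\zeta/2$, and the space used is polynomial.

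Finally, $\E[W^a]\ge1/B$, because the tagged customer must itself be served. Taking $\zeta=1/(10B)$ therefore solves the gap problem. \qed

\begin{thebibliography}{99}
\bibitem{BJT} Bouillard, A., Jouhet, L., \& Thierry, E. (2010). ``Tight Performance Bounds in the Worst-Case Analysis of Feed-Forward Networks'', \emph{Proceedings of IEEE INFOCOM}.

\bibitem{CPR} Coffman, E.G., Puhalskii, A.A., \& Reiman, M.I. (1995). ``Polling Systems with Zero Switchover Times: A Heavy-Traffic Averaging Principle'', \emph{Annals of Applied Probability}, vol 5, pp. 681--719.

\bibitem{ER} Eisenbrand, F., \& Rothvo{\ss}, T. (2008). ``Static-Priority Real-Time Scheduling: Response Time Computation Is NP-Hard'', \emph{Proceedings of the IEEE Real-Time Systems Symposium}, pp. 397--406.

\bibitem{FJ} Fearnley, J., \& Jurdzi\'nski, M. (2015). ``Reachability in Two-Clock Timed Automata Is PSPACE-Complete'', \emph{Information and Computation}, vol 243, pp. 26--36.

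\bibitem{GK} Gamarnik, D., \& Katz, D. (2009). ``On Deciding Stability of Multiclass Queueing Networks under Buffer Priority Scheduling Policies'', \emph{Annals of Applied Probability}, vol 19, pp. 2008--2037.

\bibitem{Hirayama} Hirayama, T., Hong, S.J., \& Krunz, M.M. (2004). ``A New Approach to Analysis of Polling Systems'', \emph{Queueing Systems}, vol 48, pp. 135--158.

\bibitem{Jennings} Jennings, O.B. (2008). ``Heavy-Traffic Limits of Queueing Networks with Polling Stations: Brownian Motion in a Wedge'', \emph{Mathematics of Operations Research}, vol 33, pp. 12--35.

\bibitem{KR} Karloff, H.J., \& Ruzzo, W.L. (1989). ``The Iterated Mod Problem'', \emph{Information and Computation}, vol 80, pp. 193--204.

\bibitem{LMK} Louth, G., Mitzenmacher, M., \& Kelly, F. (1994). ``Computational Complexity of Loss Networks'', \emph{Theoretical Computer Science}, vol 125, pp. 45--59.

\bibitem{MA} Manders, K.L., \& Adleman, L. (1978). ``NP-Complete Decision Problems for Binary Quadratics'', \emph{Journal of Computer and System Sciences}, vol 16, pp. 168--184.

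\bibitem{OW} Odlyzko, A.M., \& Wilf, H.S. (1991). ``Functional Iteration and the Josephus Problem'', \emph{Glasgow Mathematical Journal}, vol 33, pp. 235--240.

\bibitem{PT} Papadimitriou, C.H., \& Tsitsiklis, J.N. (1999). ``The Complexity of Optimal Queuing Network Control'', \emph{Mathematics of Operations Research}, vol 24, pp. 293--305.

\bibitem{RW} Reiman, M.I., \& Wein, L.M. (1999). ``Heavy Traffic Analysis of Polling Systems in Tandem'', \emph{Operations Research}, vol 47, pp. 524--534.

\bibitem{Resing} Resing, J.A.C. (1993). ``Polling Systems and Multitype Branching Processes'', \emph{Queueing Systems}, vol 13, pp. 409--426.

\bibitem{Savitch} Savitch, W.J. (1970). ``Relationships between Nondeterministic and Deterministic Tape Complexities'', \emph{Journal of Computer and System Sciences}, vol 4, pp. 177--192.

\bibitem{SM} Stockmeyer, L.J., \& Meyer, A.R. (1973). ``Word Problems Requiring Exponential Time'', \emph{Proceedings of the Fifth ACM Symposium on Theory of Computing}, pp. 1--9.

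\bibitem{SK} Suman, R., \& Krishnamurthy, A. (2021). ``Conditional Waiting Time Analysis in Tandem Polling Queues'', arXiv:2105.11104.

\bibitem{SK2} Suman, R., \& Krishnamurthy, A. (2022). ``Analysis of Two-Station Polling Queues with Setups using Continuous Time Markov Chain'', arXiv:2202.10045.

\bibitem{Winands} Winands, E.M.M., Adan, I.J.B.F., \& van Houtum, G.J. (2006). ``Mean Value Analysis for Polling Systems'', \emph{Queueing Systems}, vol 54, pp. 35--44.
\end{thebibliography}
\end{document}
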